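# ROBUST OPTIMALITY WITHOUT SUBDIFFERENTIAL CLOSEDNESS: A SHARP SMOOTHNESS THRESHOLD FOR TYPICAL MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong's necessary condition for robust multiobjective optimization assumes that the subdifferentials are jointly closed in the decision and the scenario, and it involves closed convex hulls. We extend it, in Asplund spaces, to a rule that needs neither feature at finitely many isolated scenarios of a suitably reduced problem. Our main result concerns decisions in $\mathbb R^n$, compact semialgebraic uncertainty sets, and data that are Lipschitz in the decision and $C^s$ in the scenario. If $s>2n+1+\frac1{n+1}$, then after almost every polynomial perturbation depending only on the scenario, every local robust weakly efficient solution is stationary, in the sense of Mordukhovich, for a finite Lagrangian. No closedness assumption or convex hull is needed. For $n\ge2$ this fails for every smaller $s$; the endpoint is left open. In Asplund spaces, for compact metric uncertainty sets and data that are also uniformly Lipschitz in the scenario, the same rule holds for an open dense set of Hölder perturbations.

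**Key words.** multiobjective program, robust optimization, optimality condition, limiting subdifferential, Sard-type theorem

**AMS subject classifications.** 49J52, 90C29, 90C34, 90C46

## 1. Introduction

A robust decision is judged by its worst scenarios. One would therefore like to test its optimality using only those scenarios, and only at the decision itself. For nonsmooth data, such tests usually rest on a joint continuity assumption for the subdifferentials. This paper asks when that assumption can be dropped.

Let $X$ be an Asplund space. Consider the uncertain problem

$$\min\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_i(x,\omega_i)\le0,\ i=1,\dots,l\},\tag{UP}$$

where $u_k$ and $\omega_i$ range over nonempty Hausdorff spaces $U_k$ and $\Omega_i$, and $l=0$ is allowed. Assume that $F_k(x):=\sup_{u\in U_k}f_k(x,u)$ and $G_i(x):=\sup_{\omega\in\Omega_i}g_i(x,\omega)$ are finite. The robust counterpart is

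$$\min\{(F_1(x),\dots,F_m(x))\mid x\in C\},\qquad C:=\{x\mid G_i(x)\le0,\ i=1,\dots,l\}.\tag{RP}$$

**Definition 1.1.** A point $\bar x\in C$ is a *local robust weakly efficient solution* of (UP), briefly a *solution*, if some neighborhood of $\bar x$ contains no $x\in C$ with $F_k(x)<F_k(\bar x)$ for all $k$.

Let $U_k(\bar x)$ and $\Omega_i(\bar x)$ be the sets of scenarios at which the suprema are attained. Chuong [6, Theorem 3.2] proved that every solution satisfies

$$0\in\sum_k\lambda_k\,\mathrm{cl}^*\mathrm{co}\bigcup_{u\in U_k(\bar x)}\partial_1f_k(\bar x,u)+\sum_i\mu_i\,\mathrm{cl}^*\mathrm{co}\bigcup_{\omega\in\Omega_i(\bar x)}\partial_1g_i(\bar x,\omega),\qquad \mu_iG_i(\bar x)=0,\tag{1.1}$$

with nonnegative multipliers of sum one. His assumptions are the following.

* **(A1)** Near $\bar x$ the data are Lipschitz in $x$, uniformly in the scenario. For each function, the scenarios within some positive tolerance of the worst case at $\bar x$ form a compact set, on which the function is upper semicontinuous for each $x$ near $\bar x$.
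* **(A2)** On these sets, the maps $(x,u)\mapsto\partial_1f_k(x,u)$ and $(x,\omega)\mapsto\partial_1g_i(x,\omega)$ are weak\* closed at $\bar x$ and each worst-case scenario.

Closedness can be avoided by weakening the conclusion. Clarke [7, Theorem 2.8.2], Mordukhovich and Nghia [14], and Pérez-Aros [16] admit subgradients at nearby points and nearby or almost active scenarios; the last of these even allows lower semicontinuous data. Related results treat measure multipliers [15], subsmooth families [19], and convex families [5]. Another route is the reduction ansatz of semi-infinite programming [10] and its generic theory [12], which require smoothness in the decision as well as in the scenario. The Sard theorems of [1, 9] give generic Karush–Kuhn–Tucker conditions for data built from functions that are smooth or essentially smooth in the decision.

We seek a stronger conclusion than (1.1). The **finite Lagrangian rule** (FL) holds at $\bar x$ if the worst-case sets appearing below are finite and there are nonnegative weights of sum one such that

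$$0\in\partial\Big(\sum_k\sum_{u\in U_k(\bar x)}\alpha_{k,u}f_k(\cdot,u)+\sum_{i:\,G_i(\bar x)=0}\ \sum_{\omega\in\Omega_i(\bar x)}\alpha'_{i,\omega}g_i(\cdot,\omega)\Big)(\bar x).\tag{FL}$$

This rule has no closure, convex hull, nearby point, or inactive scenario. Our results are as follows.

1. Theorem 3.2 contains Chuong's theorem. It removes (A2) and the convexification at finitely many isolated scenarios of a reduced problem. For data that are $C^s$ in a Euclidean scenario with finitely many worst cases, Theorem 3.4 gives the exact growth condition that guarantees (FL).
2. Theorem 4.1 is the main result. Let $X=\mathbb R^n$, let the uncertainty sets be compact and semialgebraic, and let the data be Lipschitz in $x$ and $C^s$ in the scenario, where
$$s>s_n:=2n+1+\frac1{n+1}.$$
For almost every polynomial offset of degree at most $2n+1$ in the scenario, (FL) holds at *every* solution. The threshold does not depend on $m$, $l$, or the dimension of the uncertainty sets.
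3. Theorem 4.3 shows that $s_n$ cannot be lowered when $n\ge2$. With one more decision variable, even (1.1) fails below $s_n$.
4. Theorem 4.5 gives (FL) in Asplund spaces for an open dense set of Hölder offsets. It assumes compact metric uncertainty sets and data that are locally Lipschitz in $x$ and uniformly Lipschitz in the scenario.

For an individual problem, (A2) cannot simply be deleted, as Theorem 3.4(ii) shows. This is why results 2 and 4 concern typical data. We do not settle the case $s=s_n$, or the sharpness of $s_1$ in $\mathbb R$.

Section 2 collects the tools. Section 3 treats a fixed problem, and section 4 treats typical problems.

## 2. Preliminaries

We write $B[x,r]$ for a closed ball and $|\cdot|$ for the Euclidean norm. The symbol $\partial$ denotes the limiting subdifferential, and $\partial_1$ refers to the first variable.

Let $\varphi$ be $K$-Lipschitz near $\bar x$. By [13, Theorem 1.89], $x^*\in\partial\varphi(\bar x)$ if and only if there are sequences $x_j\to\bar x$, $\epsilon_j\downarrow0$, and $x_j^*\xrightarrow{w^*}x^*$ with

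$$\liminf_{x\to x_j}\frac{\varphi(x)-\varphi(x_j)-\langle x_j^*,x-x_j\rangle}{\|x-x_j\|}\ge-\epsilon_j.\tag{2.1}$$

Every such $x^*$ satisfies $\|x^*\|\le K$ and $\langle x^*,v\rangle\le\varphi^\circ(\bar x;v)$, where $\varphi^\circ$ is Clarke's directional derivative.

**Lemma 2.1** (see [13, Theorems 3.36 and 3.46, Corollary 3.51]). *Let $\varphi,\varphi_1,\dots,\varphi_q$ be locally Lipschitz on an open convex subset of $X$ containing $\bar x,a,b$.*

(i) $\partial(\sum_j\varphi_j)(\bar x)\subset\sum_j\partial\varphi_j(\bar x)$.

(ii) *Each element of $\partial(\max_j\varphi_j)(\bar x)$ belongs to $\partial(\sum_j\alpha_j\varphi_j)(\bar x)$ for some convex weights supported on the active indices.*

(iii) *$\varphi(b)-\varphi(a)\le\langle x^*,b-a\rangle$ for some $z\in[a,b)$ and $x^*\in\partial\varphi(z)$.*

**Lemma 2.2** (curve selection; see [4, Theorem 2.5.5]). *If $\bar u$ lies in the closure of a semialgebraic set $\Sigma\subset\mathbb R^d$, there is a continuous $\gamma:[0,1]\to\mathbb R^d$ with $\gamma(0)=\bar u$ and $\gamma((0,1])\subset\Sigma$.*

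Write $s=\nu+\sigma$ with $\nu\ge0$ an integer and $0<\sigma\le1$. The space $C^s$ consists of the functions on $\mathbb R^d$ whose derivatives up to order $\nu$ are bounded and whose derivatives of order $\nu$ are $\sigma$-Hölder. Its norm is the largest of these bounds and seminorms. We use two elementary facts:

* If $\xi\in C_c^\infty$, then $\|\xi((\cdot-y)/\rho)\|_{C^s}=O(\rho^{-s})$ for $0<\rho\le1$.
* A sum of functions with pairwise disjoint supports and norms at most $M$ has norm at most $2M$.

A function $f:X\times\mathbb R^d\to\mathbb R$ is *of class $\mathcal L^s$* if for each bounded $V\subset X$ there is $K$ such that

$$|f(x,u)-f(x',u)|\le K\|x-x'\|,\qquad\|f(x,\cdot)\|_{C^s}\le K\qquad(x,x'\in V,\ u\in\mathbb R^d).$$

No differentiability in $x$ is assumed. Polynomials in $u$ are tacitly multiplied by a cutoff that equals one near the compact uncertainty set under consideration.

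## 3. Robust optimality conditions

Fix $\bar x\in C$. Let $T$ be the topological disjoint union of $U_1,\dots,U_m,\Omega_1,\dots,\Omega_l$, and call these pieces $T^1,\dots,T^{m+l}$. Put

$$h_t:=f_k(\cdot,t)-F_k(\bar x)\quad(t\in U_k),\qquad h_t:=g_i(\cdot,t)\quad(t\in\Omega_i).$$

The *gap* of $t$ is $\eta(t):=-h_t(\bar x)\ge0$, and the *active set* is $A:=\{\eta=0\}$. For $S\subset T$ let $H_S:=\sup_{t\in S}h_t$. If $\bar x$ is a solution, then

$$H_T(x)\ge0=H_T(\bar x)\quad\text{for $x$ near }\bar x.\tag{3.1}$$

### 3.1. Robust optimality in Asplund spaces

We use the following assumption.

**(B1)** The functions $h_t$ are $K$-Lipschitz on a common ball around $\bar x$, and $T_\epsilon:=\{\eta\le\epsilon\}$ is compact for all sufficiently small $\epsilon>0$.

Under (B1), $A$ is nonempty, being the intersection of nested nonempty compact sets.

**Definition 3.1.** A closed set $S$ with $A\subset S\subset T$ is a *reduction* at $\bar x$ if

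$$\liminf_{r\downarrow0}\ \frac1r\sup_{B[\bar x,r]}(H_T-H_S)=0.$$

Let $S$ be a reduction, and let $P\subset A$ be a finite, possibly empty, set of isolated points of $S$. Closedness will be required only within $S$ and away from $P$.

**(B2)** If $\bar t\in A\setminus P$ and nets satisfy $(x_\nu,t_\nu)\to(\bar x,\bar t)$, $t_\nu\in S$, and $\partial h_{t_\nu}(x_\nu)\ni x_\nu^*\xrightarrow{w^*}x^*$, then $x^*\in\partial h_{\bar t}(\bar x)$.

Let $J$ be the set of indices $j$ for which $T^j$ meets $A\setminus P$. For $j\in J$ put

$$D_j:=\mathrm{cl}^*\mathrm{co}\bigcup_{t\in T^j\cap(A\setminus P)}\partial h_t(\bar x).$$

**Theorem 3.2.** *Let $\bar x$ be a solution, let $S$ and $P$ be as above, and let (B1) and (B2) hold. Then there are nonnegative numbers $\alpha_t$ $(t\in P)$ and $\beta_j$ $(j\in J)$, of total sum one, such that*

$$0\in\partial\Big(\sum_{t\in P}\alpha_th_t\Big)(\bar x)+\sum_{j\in J}\beta_jD_j.\tag{3.2}$$

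*In particular, if (B1) holds and $A$ is a finite reduction, then (FL) holds with no closedness assumption.*

*Proof.* By (3.1) and Definition 3.1, there are positive $r_j,\epsilon_j\to0$ such that $H_S\ge-\epsilon_jr_j$ on $B[\bar x,r_j]$. Since $H_S(\bar x)=0$, Ekeland's principle [8] gives $x_j\in B[\bar x,r_j/2]$ minimizing $H_S+2\epsilon_j\|\cdot-x_j\|$ on $B[\bar x,r_j]$. By (2.1), $0\in\partial H_S(\bar x)$.

The set $S':=S\setminus P$ is closed. Suppose first that $A=P$. The nested compact sets $S'\cap T_\epsilon$ have empty intersection, so one of them is empty. Hence $H_S=\max_{t\in P}h_t$ near $\bar x$, and Lemma 2.1(ii) gives (3.2).

If $A\ne P$, then $H_{S'}(\bar x)=0$. Lemma 2.1(i),(ii) gives convex weights with

$$0\in\partial\Big(\sum_{t\in P}\alpha_th_t\Big)(\bar x)+\alpha_0\,\partial H_{S'}(\bar x).$$

The sets $D_j$ are convex and weak\* compact, and so is $D:=\mathrm{co}\bigcup_{j\in J}D_j$. It remains to show that $\partial H_{S'}(\bar x)\subset D$. Here we follow the argument of [6].

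Fix $v\in X$, and choose $y_j\to\bar x$ and $\tau_j\downarrow0$ realizing $H_{S'}^\circ(\bar x;v)$. Choose $t_j\in S'$ with $h_{t_j}(y_j+\tau_jv)\ge H_{S'}(y_j+\tau_jv)-\tau_j^2$. The uniform Lipschitz bound implies $\eta(t_j)\to0$. Lemma 2.1(iii) gives $z_j\to\bar x$ and $x_j^*\in\partial h_{t_j}(z_j)$ such that

$$\frac{H_{S'}(y_j+\tau_jv)-H_{S'}(y_j)}{\tau_j}\le\langle x_j^*,v\rangle+\tau_j.$$

Along a subnet, $t_j\to\bar t\in A\setminus P$ and $x_j^*\xrightarrow{w^*}x^*$. By (B2), $x^*\in D$. Thus $H_{S'}^\circ(\bar x;v)\le\max_{y^*\in D}\langle y^*,v\rangle$ for every $v$, and separation proves the inclusion.

For the last assertion, take $S=P=A$. ∎

*Remark 3.3.* Suppose that (A1) and (A2) hold. Take $\epsilon>0$ below the tolerances in (A1) and below $-G_i(\bar x)$ for each inactive constraint. Then (B1) holds. The set $S=T_\epsilon$ is a reduction, because $H_T=H_S$ near $\bar x$, and (B2) follows from (A2). With $P=\emptyset$, (3.2) is (1.1).

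For any $P$, Lemma 2.1(i) shows that (3.2) implies (1.1), with $\lambda_k$ the total weight placed on $U_k$. The $\lambda_k$ cannot all vanish if $0\notin\mathrm{cl}^*\mathrm{co}\bigcup\{\partial h_t(\bar x)\mid t\in A\cap\bigcup_i\Omega_i\}$, which follows from the constraint qualification in [6]. Thus both assertions of [6, Theorem 3.2] are recovered.

### 3.2. Robust optimality under smooth uncertainty

Let the uncertainty sets be compact subsets of $\mathbb R^d$, and let the data be of class $\mathcal L^s$. Then (B1) holds. For $t\in T^j$, let $d(t,A)$ be the distance from $t$ to $A\cap T^j$. With $\inf\emptyset=+\infty$, put

$$\eta_*(\rho):=\inf\{\eta(t)\mid t\in T,\ d(t,A)\ge\rho\}.$$

Consider the growth condition

$$\limsup_{\rho\downarrow0}\rho^{-s}\eta_*(\rho)=+\infty.\tag{3.3}$$

**Theorem 3.4.** (i) *In this setting, (3.3) implies that $A$ is a reduction. If, in addition, $A$ is finite and $\bar x$ is a solution, then (FL) holds.*

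(ii) *Conversely, let $X\ne\{0\}$, let $U\subset\mathbb R^d$ be compact, and let $\eta\in C^s$ be nonnegative on $U$, with a finite nonempty zero set $A$ in $U$. If (3.3) fails, there is $f$ of class $\mathcal L^s$ with $f(0,\cdot)=-\eta$ such that $0$ is a strict local minimizer of $\max_{u\in U}f(\cdot,u)$ and (1.1) fails at $0$.*

*Proof.* (i) Choose $\rho_j\downarrow0$ realizing (3.3). Then choose $N_j\to\infty$ so slowly that $r_j:=N_j\rho_j^s\to0$ and $2Kr_j\le\eta_*(\rho_j)$. Let $x\in B[\bar x,r_j]$.

If $d(t,A)\ge\rho_j$, then $h_t(x)\le-Kr_j\le H_A(x)$.

Otherwise, take $t'\in A$ in the same piece as $t$, with $|t-t'|<\rho_j$. Let $f$ be the data function of that piece, and put

$$q(z):=r_j^{-1}\big[f(x,t'+r_j^{1/s}z)-f(\bar x,t'+r_j^{1/s}z)\big].$$

Then $|q|\le K$, and the derivatives of $q$ of order $\nu$ have $\sigma$-Hölder seminorm at most $2K$. We claim that

$$|q(z)-q(0)|\le M|z|^{\min\{s,1\}},$$

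with $M$ depending only on $K,s,d$. For $s\le1$ this is immediate. For $s>1$ it is the Landau–Kolmogorov estimate: the Taylor polynomial of $q$ at any point is uniformly bounded on the unit ball about that point, so its coefficients are bounded, and hence so is $\nabla q$.

Since $r_j^{-1/s}|t-t'|\le N_j^{-1/s}\to0$ and $\eta(t)\ge0=\eta(t')$, we get $h_t(x)\le h_{t'}(x)+o(r_j)$, uniformly in $x$ and $t$. Thus $A$ is a reduction, and Theorem 3.2 gives the second assertion.

(ii) There is $M$ such that, for every small $\rho$, some $u\in U$ satisfies $d(u,A)\ge\rho$ and $\eta(u)\le M\rho^s$. Take a smooth $\chi_0:\mathbb R^d\to[0,1]$ that vanishes near zero and equals one for $|z|\ge1$. Define

$$b_0(r,u):=r\prod_{a\in A}\chi_0\big((u-a)/r^{1/s}\big)\quad(r>0),\qquad b_0(0,u):=0.$$

Its derivative in $r$ is bounded. Its derivatives of order $i$ in $u$ are $O(r^{1-i/s})$, so $b_0(r,\cdot)$ is bounded in $C^s$ for bounded $r$. For a unit vector $a^*\in X^*$, put

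$$f(x,u):=\langle a^*,x\rangle-\eta(u)+(M+2)\,b_0(\|x\|,u).$$

Taking $\rho=\|x\|^{1/s}$ gives $\max_Uf(x,\cdot)\ge\|x\|$ near zero. On the other hand, $f(\cdot,a)=a^*$ for each $a\in A$, so (1.1) fails. ∎

*Example 3.5.* Let $X=\mathbb R$, $U=[-1,1]$, and $f(x,u)=x/2-u^2+b_0(|x|,u)$, where $b_0$ is formed with $A=\{0\}$ and $s=3$. Condition (3.3) holds at $\bar x=0$ and $f(x,0)=x/2$, so Theorem 3.4 shows that zero is not a solution.

For small $x<0$, the derivative $\partial f/\partial x$ equals $1/2$ at $u=0$ and $-1/2$ at $u=2|x|^{1/3}$, so it vanishes in between. Hence (A2) fails. The conditions of [7, 14, 16], which accept such nearby zero derivatives, do not exclude $\bar x=0$.

## 4. Robust optimality for typical data

For an *offset* $c=(c_1,\dots,c_{m+l})$, let $(\mathrm{UP}_c)$ be the problem with data

$$f_k(x,u)+c_k(u),\qquad g_i(x,\omega)+c_{m+i}(\omega).$$

For the constraints this is a change of right-hand side. Offsets leave every subdifferential in $x$ unchanged, so they do not repair the closedness of the subdifferential maps.

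### 4.1. Polynomial offsets in Euclidean spaces

Put $\kappa:=2n+1$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most a fixed integer $D\ge\kappa$, equipped with Lebesgue measure. The threshold $s_n$ comes from the identity

$$\sum_{j=1}^{\kappa}(p-j)-1-np=(n+1)(p-s_n).\tag{4.1}$$

**Theorem 4.1.** *Let $X=\mathbb R^n$, let the uncertainty sets be compact semialgebraic subsets of $\mathbb R^d$, and let the data be of class $\mathcal L^s$ with $s>s_n$. For almost every $c\in\mathcal P^{m+l}$, (FL) holds at every solution $\bar x$ of $(\mathrm{UP}_c)$.*

*In particular, there are at most $n+1$ distinct active scenarios $t$, each with a single subgradient $x_t^*\in\partial h_t(\bar x)$, such that zero is a convex combination of the $x_t^*$.*

The exceptional set of offsets must be independent of $x$. The usual lower-level regularity conditions are not prevalent when imposed at every $x$; see [11]. We prove instead that a weaker growth property holds at all $x$ simultaneously.

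**Lemma 4.2.** *Let $U\subset\mathbb R^d$ be nonempty, compact, and semialgebraic. Let $f:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be of class $\mathcal L^s$, and let $p\in(s_n,s)$ be rational. For almost every $c\in\mathcal P$, every $x\in\mathbb R^n$, and every maximizer $\bar u$ of $\phi:=f(x,\cdot)+c$ on $U$,*

$$\phi(\bar u)-\phi(u)\ge|u-\bar u|^p\quad\text{for all }u\in U\text{ near }\bar u.\tag{4.2}$$

*Proof.* It suffices to treat $x$ in a fixed closed ball $V$.

*Step 1: a null set.* Fix a coordinate $i$, and let $\pi_i$ be the corresponding projection. For $\tau\in\pi_i(U)$ define

$$\psi_c(x,\tau):=\max\{f(x,u)+c(u)\mid u\in U,\ u_i=\tau\}.$$

This function is Lipschitz in $(x,c)$, uniformly in $\tau$, with constant $K$ in $x$.

Put $M_0:=3(2\sqrt d)^p$. For $0<\rho\le1$, let $E_\rho^i$ be the set of $c\in\mathcal P$ for which there are $x\in V$ and an interval $I=[q\rho,(q+1)\rho]\subset\pi_i(U)$, $q\in\mathbb Z$, with

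$$\operatorname{osc}_I\psi_c(x,\cdot)\le M_0\rho^p.\tag{4.3}$$

This set is closed, since $V$ is compact and only finitely many intervals occur.

Write $\mathcal P=\mathcal P_i\oplus\mathcal P'$, where $\mathcal P_i:=\operatorname{span}\{u_i,\dots,u_i^\kappa\}$, and fix $c'\in\mathcal P'$. Polynomials in $u_i$ pass through the maximum:

$$\psi_{c'+a}(x,\tau)=\psi_{c'}(x,\tau)+a(\tau)\qquad(a\in\mathcal P_i).$$

Cover $V$ by $O(\rho^{-np})$ cells of diameter at most $\rho^p$. There are $O(\rho^{-1})$ intervals $I$. If $c'+a$ and $c'+\tilde a$ satisfy (4.3) for the same interval and for points of the same cell, then

$$\operatorname{osc}_I(a-\tilde a)\le2(M_0+K)\rho^p.$$

Rescale $I$ and use the equivalence of norms on polynomials of degree at most $\kappa$ modulo constants. The $j$th Taylor coefficient of $a-\tilde a$ at $q\rho$ is then $O(\rho^{p-j})$ for $1\le j\le\kappa$. The map from the coefficients of $a$ to these Taylor coefficients has determinant one. Hence the polynomials $a$ belonging to one cell and one interval lie in a set of measure $O(\rho^{\sum_{j\le\kappa}(p-j)})$.

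Summing over cells and intervals and using (4.1), we find that the slice $\{a\mid c'+a\in E_\rho^i\}$ has measure

$$O\big(\rho^{(n+1)(p-s_n)}\big)\to0.$$

Let $E^i$ be the Borel set of those $c$ that belong to $E^i_{2^{-\ell}}$ for all large $\ell$. All its slices are null, so $E^i$ is null by Fubini's theorem.

*Step 2: growth outside the null set.* Suppose that (4.2) fails for some $c$, $x\in V$, and $\bar u$. Let $Q$ be the Taylor polynomial of $\phi(\bar u)-\phi$ at $\bar u$, of degree $\lceil s\rceil-1$. Since $p<s$, near $\bar u$ we have

$$|\phi(\bar u)-\phi(u)-Q(u)|\le|u-\bar u|^p.\tag{4.4}$$

For some $i$, the point $\bar u$ therefore lies in the closure of the semialgebraic set

$$\Sigma:=\{u\in U\mid 0<|u-\bar u|\le\sqrt d\,|u_i-\bar u_i|,\ Q(u)\le2|u-\bar u|^p\}.$$

Take a curve given by Lemma 2.2, short enough for (4.4) to hold along it. On this curve,

$$0\le\phi(\bar u)-\phi(u)\le3d^{p/2}|u_i-\bar u_i|^p.$$

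Its $i$th coordinate covers a nondegenerate interval containing $\bar u_i$. For every small $\rho$, that interval contains some $I=[q\rho,(q+1)\rho]$ lying within $2\rho$ of $\bar u_i$. For $\tau\in I$,

$$\phi(\bar u)-M_0\rho^p\le\psi_c(x,\tau)\le\phi(\bar u).$$

Thus $c\in E^i$. So (4.2) holds for every $c$ outside the null set $\bigcup_iE^i$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 to each data function, and take $c$ outside the resulting null set. Let $\bar x$ be a solution of $(\mathrm{UP}_c)$. By (4.2), the points of the compact set $A$ are isolated, so $A$ is finite. The gap is bounded away from zero outside any neighborhood of $A$. Hence $\eta_*(\rho)\ge\rho^p$ for small $\rho$.

Since $p<s$, condition (3.3) holds, and Theorem 3.4(i) gives (FL). The last assertion follows from Lemma 2.1(i) and Carathéodory's theorem. ∎

### 4.2. Sharpness of the threshold

Let $U=[-1,1]$. Let $\mathcal O$ be the set of $\kappa+1$ times continuously differentiable functions $c$ on $U$ with $|c^{(j)}|\le1/10$ for $1\le j\le\kappa+1$. It contains a neighborhood of zero in every space $\mathcal P$ of polynomials in one variable.

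**Theorem 4.3.** *Let $0<s<s_n$. Each of the following holds for some unconstrained problem with data of class $\mathcal L^s$, with $U_1=U$, and with all other uncertainty sets singletons.*

(i) *For $n\ge2$ and $X=\mathbb R^n$: whenever $c_1\in\mathcal O$, problem $(\mathrm{UP}_c)$ has a solution at which (FL) fails.*

(ii) *For $n\ge1$ and $X=\mathbb R^{n+1}$: whenever $c_1\in\mathcal O$, problem $(\mathrm{UP}_c)$ has a solution at which (1.1) fails.*

We encode in the digits of $x$ the corrections that make a maximum flat at successive scales. This is in the spirit of Whitney's example [17] and of Berger's robust covering of jets [3]; neither result is used. The next lemma performs one step. Put

$$\mathcal K:=\{u\mapsto-u^2+c(u)\mid c\in\mathcal O\}.$$

**Lemma 4.4.** *Let $\kappa<p<\kappa+1$ and $\theta:=\sum_{j=1}^\kappa(p-j)-1$. For a large integer $R$, put $Y:=(4/R)\mathbb Z\cap[-\frac14,\frac14]$. There is a family $\mathcal W$ of $O(R^\theta)$ smooth functions, supported in $[-\frac12,\frac12]$ and with values in $[0,2/R]$, with the following property. For each $\psi\in\mathcal K$ there are $W\in\mathcal W$ and $y\in Y$ such that*

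(a) *the function $w\mapsto R^p(\psi+W)(y+w/R)$ belongs to $\mathcal K$;*

(b) *$(\psi+W)(u)\le(\psi+W)(y)-\frac12R^{-p}$ for all $u\in U$ with $|u-y|\ge1/R$.*

*Proof.* Fix a small $\epsilon>0$ depending only on $\kappa$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $(-2,2)$. Divide $Y$ into three classes according to $Ry/4$ modulo $3$. Let $\mathcal W$ consist of the functions

$$W(u)=\sum_{y'\in Y'}\chi(R(u-y'))\big(Q(u-y')+1/R\big),$$

where $Y'$ is one of the classes and $Q(w)=\sum_{j=1}^\kappa q_jw^j$ satisfies

$$q_j\in\epsilon R^{j-p}\mathbb Z,\qquad|q_1|\le7/R,\qquad|q_j|\le2\quad(j\ge2).$$

There are $O(R^{p-2})$ choices for $q_1$ and $O(R^{p-j})$ choices for each other $q_j$, which gives the stated cardinality. Since $Q=O(R^{-2})$ on $[-2/R,2/R]$, we have $0\le W\le2/R$ for large $R$.

Let $\psi\in\mathcal K$. Then $-3\le\psi''\le-1$, and the maximizer $u^*$ of $\psi$ satisfies $|u^*|\le1/10$. Choose $y\in Y$ with $|y-u^*|\le2/R$, and let $Y'$ be its class. As $|\psi'(y)|\le6/R$, we can choose an admissible $Q$ such that

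$$\zeta(w):=R^p\big[\psi(y+w/R)-\psi(y)+Q(w/R)\big]+w^2$$

has Taylor coefficients of orders $1,\dots,\kappa$ at zero of modulus at most $\epsilon$. Moreover, $\zeta(0)=0$ and $|\zeta^{(\kappa+1)}|\le R^{p-\kappa-1}$ on $[-2,2]$. For small $\epsilon$ and large $R$, it follows that $|\zeta^{(j)}|\le1/10$ on $[-2,2]$ for $0\le j\le\kappa+1$. This proves (a).

For (b), note that $(\psi+W)(y)=\psi(y)+1/R$. If $u$ is not within $2/R$ of $Y'$, then $W(u)=0$ and $\psi(u)\le\psi(y)+6/R^2$, which suffices. Otherwise $u=y'+w/R$ with $y'\in Y'$ and $|w|\le2$, and

$$(\psi+W)(u)-(\psi+W)(y)\le R^{-p}(\zeta(w)-w^2)+\psi(y'+w/R)-\psi(y+w/R).$$

If $y'=y$, then $|w|\ge1$ and (b) follows. If $y'\ne y$, then $|y'+w/R-u^*|\ge8/R$, while $|y+w/R-u^*|\le4/R$. The bounds on $\psi''$ give

$$\psi(y'+w/R)-\psi(y+w/R)\le-32/R^2+24/R^2=-8/R^2.$$

Since $p>2$, (b) follows again. ∎

*Proof of Theorem 4.3.* We may increase $s$. Choose $p$ with $\max\{s,\kappa\}<p<s_n$. By (4.1), $\theta<np$. Increasing $s$, we arrange that $\kappa<s<p$ and $\theta<ns$.

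*Step 1: the data.* Put $N:=2\lfloor R^s/2\rfloor$ and $\mathcal D:=\{0,2,\dots,N-2\}^n$. Fix $R>8$ so large that Lemma 4.4 applies and $\#\mathcal D\ge\#\mathcal W$. Index $\mathcal W$ as $\{W_e\}_{e\in\mathcal D}$, allowing repetitions. Let

$$Z:=\Big\{\sum_{\ell\ge1}e_\ell N^{-\ell}\ \Big|\ e_\ell\in\mathcal D\Big\}=Z_1^n,$$

where $Z_1\subset[0,1]$ is the corresponding Cantor set. Points of $Z$ with different $\ell$th digits are at least $N^{-\ell}$ apart. Hence the indicator of $\{e_\ell=e\}$ on $Z$ extends to an $N^\ell$-Lipschitz function $\lambda_{\ell,e}:\mathbb R^n\to[0,1]$.

Put $Y_0:=\{0\}$ and $Y_{\ell+1}:=Y_\ell+R^{-\ell}Y$. The intervals $[y-R^{-\ell},y+R^{-\ell}]$, $y\in Y_\ell$, are pairwise disjoint. Each interval of the next level lies in the middle half of one of them. Define

$$\Phi(x,u):=-u^2+\sum_{\ell\ge0}R^{-p\ell}\sum_{e\in\mathcal D}\lambda_{\ell+1,e}(x)\sum_{y\in Y_\ell}W_e(R^\ell(u-y)).$$

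For the $\ell$th term, both the $C^s$ norm in $u$ and the Lipschitz constant in $x$ are $O(R^{(s-p)\ell})$. Thus $\Phi$ is of class $\mathcal L^s$, with a global Lipschitz constant $K\ge1$ in $x$.

Take a smooth $\xi:\mathbb R\to[0,1]$ supported in $(\frac12,1)$ with $\xi(\frac34)=1$. For $r\ge0$ put

$$b(r,u):=\sum_{\ell\ge0}\min\{r,R^{-s\ell}\}\sum_{y\in Y_\ell}\xi(R^\ell(u-y)).$$

All the bumps have pairwise disjoint supports. So $b$ is $1$-Lipschitz in $r$ and uniformly bounded in $C^s$ as a function of $u$. Also $b(0,\cdot)=0$.

*Step 2: a flat maximum for every offset.* Let $c_1\in\mathcal O$. Start with $\phi_0:=-u^2+c_1$ and $y_0:=0$. Suppose that $y_\ell\in Y_\ell$ and that $w\mapsto R^{p\ell}\phi_\ell(y_\ell+R^{-\ell}w)$ belongs to $\mathcal K$. Apply Lemma 4.4 to this function to obtain $W_{e_{\ell+1}}$ and $y$. Set

$$y_{\ell+1}:=y_\ell+R^{-\ell}y,\qquad\phi_{\ell+1}:=\phi_\ell+R^{-p\ell}\sum_{y'\in Y_\ell}W_{e_{\ell+1}}(R^\ell(\cdot-y')).$$

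Property (a) allows the induction to continue.

Put $z:=\sum_\ell e_\ell N^{-\ell}$, $\phi:=\Phi(z,\cdot)+c_1$, and $I_\ell:=[y_\ell-R^{-\ell},y_\ell+R^{-\ell}]$. Then

$$0\le\phi-\phi_\ell\le(4/R)R^{-p\ell}.$$

Together with (b), this gives $\phi<\phi(y_{\ell+1})$ on $I_\ell\setminus I_{\ell+1}$. Hence the point $\bar u$ common to all $I_\ell$ is the unique maximizer of $\phi$ on $U$. It lies in the middle half of every $I_\ell$, so $b(\cdot,\bar u)=0$. The definition of $\mathcal K$ also gives $\operatorname{osc}_{I_\ell}\phi\le2R^{-p\ell}$.

Given $0<r\le1$, choose $\ell$ with $R^{-s(\ell+1)}<r\le R^{-s\ell}$. At $u=y_\ell+\frac34R^{-\ell}$ we have $b(r,u)=r$ and $\phi(u)\ge\phi(\bar u)-2R^sr$. For every $x$ and $L>0$ it follows that

$$\max_{u\in U}\big[\Phi(x,u)+c_1(u)+Lb(r,u)\big]\ge\phi(\bar u)-K|x-z|+(L-2R^s)r.\tag{4.5}$$

*Step 3: proof of* (ii). For $(x,\tau)\in\mathbb R^n\times\mathbb R$, take the objectives

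$$f_1=\tau+\Phi(x,u)+Lb(|\tau|,u)\qquad\text{and}\qquad\tau\pm x_i\quad(i=1,\dots,n),$$

where $L>2R^s+1+K\sqrt n$. Suppose that a point near $(z,0)$ strictly improves the last $2n$ objectives. Then $\tau<-\|x-z\|_\infty$, and (4.5) with $r=|\tau|$ shows that $F_1$ increases. So $(z,0)$ is a solution.

The active functions are, up to constants, $\tau+\Phi(x,\bar u)$ and $\tau\pm x_i$. All their subgradients have last coordinate one, so (1.1) fails.

*Step 4: a substitute for the extra variable.* Let $n\ge2$ and $\Lambda:=8nN$. Let $\Gamma$ be the set of $1$-Lipschitz curves $\gamma:[0,1]\to\mathbb R^n$ with

$$\gamma(0)\in Z,\qquad\operatorname{dist}(\gamma(\tau),Z)\ge\tau/\Lambda\quad(0\le\tau\le1).$$

This set is compact by the Arzelà–Ascoli theorem. We check that every $z\in Z$ is the initial point of such a curve.

Let $z^\ell$ be the sum of the first $\ell$ terms in the expansion of $z$, and put $P_\ell:=z^\ell+\frac32N^{-\ell}(1,\dots,1)$ for $\ell\ge0$. Since $Z_1\subset2N^{-\ell}\mathbb Z+[0,N^{-\ell}]$, every coordinate of $P_\ell$ is at least $\frac12N^{-\ell}$ from $Z_1$. Join $P_{\ell+1}$ to $P_\ell$ by changing one coordinate at a time. This path has length at most $2nN^{-\ell}$. Because $n\ge2$, some coordinate is always at rest, so the path stays at least $\frac12N^{-\ell-1}$ from $Z$.

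Concatenate these paths starting from $z$, travel at unit speed, and stop at $P_0$. On the $\ell$th path the elapsed time is at most $4nN^{-\ell}$. The restriction to $[0,1]$ therefore belongs to $\Gamma$.

Define the $\Lambda$-Lipschitz function

$$\vartheta(x):=\min\{\Lambda|x-\gamma(\tau)|-\tau\mid\gamma\in\Gamma,\ \tau\in[0,1]\}.$$

It vanishes on $Z$, so $\vartheta\ge-\Lambda\operatorname{dist}(\cdot,Z)$. Whenever $\vartheta(x)>-1$, there are points $x'\ne x$ arbitrarily close to $x$ with

$$\vartheta(x')\le\vartheta(x)-|x'-x|.\tag{4.6}$$

Indeed, take a minimizing pair $(\gamma,\tau)$. If $x\ne\gamma(\tau)$, move toward $\gamma(\tau)$. If $x=\gamma(\tau)$, then $\tau<1$, and we take $x'=\gamma(\tau')$ with $\tau'$ slightly larger than $\tau$.

By (4.6) and (2.1), for every $K$-Lipschitz $\varphi$ and every $z\in Z$, all elements of $\partial(2K\vartheta+\varphi)(z)$ have norm at least $K$.

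*Step 5: proof of* (i). Take the objectives

$$f_1=2K\vartheta(x)+\Phi(x,u)+Lb(\operatorname{dist}(x,Z),u)\qquad\text{and}\qquad2K\vartheta(x)\pm x_i\quad(i=1,\dots,n),$$

where $L>2R^s+2K\Lambda+2K^2\Lambda\sqrt n$. Let $z$ be as in Step 2. Suppose that $x$ near $z$ strictly improves the last $2n$ objectives, and put $r:=\operatorname{dist}(x,Z)$. Then

$$\|x-z\|_\infty<-2K\vartheta(x)\le2K\Lambda r.$$

In particular $r>0$, and (4.5) gives $F_1(x)>F_1(z)$. So $z$ is a solution.

The only worst-case scenario of $f_1$ at $z$ is $\bar u$, and $b(\cdot,\bar u)=0$. Every convex combination of the active functions therefore has the form $2K\vartheta+\varphi$ with $\varphi$ $K$-Lipschitz. By Step 4, (FL) fails. ∎

### 4.3. Hölder offsets in Asplund spaces

By composing the problem in Theorem 4.3(ii) with a continuous linear surjection, we see that no finite $s$ suffices for polynomial offsets in infinite dimensions. Offsets rougher than the data do suffice. For a compact metric space $(U,d)$ and $0<\sigma<1$, let $C^\sigma(U)$ be the usual Hölder space, with seminorm $[\cdot]_\sigma$. The perturbation used below resembles the locking perturbations of ergodic optimization [18].

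**Theorem 4.5.** *Let $V$ be a nonempty open subset of the Asplund space $X$, let the uncertainty sets be compact metric spaces, and let $0<\sigma<1$. Suppose that the data are locally Lipschitz on $V$ for each scenario, and $K$-Lipschitz in the scenario for every $x\in V$. Then, for an open dense set of offsets $c\in\prod_jC^\sigma(T^j)$, (FL) holds at every solution of $(\mathrm{UP}_c)$ in $V$.*

*Proof.* Consider one data function $f$, with uncertainty set $U$. We show that, for an open dense set of $c$, a single finite set contains all maximizers of $f(x,\cdot)+c$ for all $x\in V$.

Fix $c_0\in C^\sigma(U)$ and $\epsilon>0$. Put $F(x):=\max_U(f(x,\cdot)+c_0)$, and let $E$ be the closure of the set of all corresponding maximizers, for $x\in V$. The function

$$\tilde c(u):=\inf_{x\in V}\big(F(x)-f(x,u)\big)$$

is $K$-Lipschitz, satisfies $\tilde c\ge c_0$, and equals $c_0$ on $E$.

Choose $\delta>0$ with $2K\delta^{1-\sigma}\le\epsilon/2$, and then $\rho>0$ with $2K\rho<\epsilon\delta^\sigma/2$. Let $E_0\subset E$ be a finite $\rho$-net of $E$. Consider any offset

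$$c=c_0-\epsilon\,d(\cdot,E_0)^\sigma+e,\qquad[e]_\sigma<\epsilon/4,\quad\|e\|_\infty<\epsilon\delta^\sigma/4.\tag{4.7}$$

Let $x\in V$, $u\notin E_0$, and $r:=d(u,E_0)$.

If $r\le\delta$, take a nearest point $w\in E_0$. Using $c_0(u)\le\tilde c(u)$ and $\tilde c(w)=c_0(w)$, we obtain

$$f(x,u)+c(u)\le f(x,w)+c(w)+2Kr-\tfrac34\epsilon r^\sigma<f(x,w)+c(w).$$

If $r>\delta$, take $w\in E_0$ within $\rho$ of a maximizer of $f(x,\cdot)+c_0$. Then

$$f(x,u)+c(u)\le F(x)-\tfrac34\epsilon\delta^\sigma<F(x)-2K\rho-\tfrac14\epsilon\delta^\sigma\le f(x,w)+c(w).$$

Thus all maximizers lie in $E_0$. The offsets (4.7) form an open set containing a point within $O(\epsilon)$ of $c_0$. The union of these sets over $c_0$ and $\epsilon$ is open and dense.

Take the product of these open dense sets over the $m+l$ data functions, and let $\bar x\in V$ be a solution for an offset in this product. Then $A$ is finite and $H_T=\max_{t\in A}h_t$ near $\bar x$. By (3.1) and (2.1), $0\in\partial H_T(\bar x)$, and Lemma 2.1(ii) gives (FL). ∎
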